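\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\far}{\operatorname{far}}
\newcommand{\Peel}{\operatorname{Peel}}

\title{Physics-based Maximum Likelihood Estimation Whenever the Covariance and Its Inverse Are Hierarchical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance matrix derived from a physical model is usually accessible only through matrix-vector products, each costing a model run. Chen and Anitescu showed that $O(\log n)$ runs and $O(n\log^2n)$ operations suffice for the Gaussian likelihood, score and Fisher information when the covariance is hierarchically off-diagonal low-rank (HODLR) with bounded rank. In two or more dimensions that rank must grow like a power of $n$, even for the simplest models. We weaken the hypothesis: the covariance, its derivatives and its inverse need small numerical rank only between well-separated regions. In every fixed dimension we obtain the score and Fisher information with the same two bounds and with an error guarantee. The main tool is a deterministic algorithm that inverts a strongly admissible hierarchical matrix whenever the inverse is compressible. It assumes no ellipticity and nothing about Schur complements, and its operation count at a given rank is independent of the condition number. In the plane the same hypothesis also gives the log-determinant in quasilinear time. In higher dimensions the log-determinant requires the hypothesis at all noise levels. For fields defined by elliptic difference equations, polylogarithmically many runs suffice, while HODLR approximations can require rank $\Omega(n^{1-1/d})$.
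\end{abstract}

\noindent\textbf{Key words.} Gaussian process, maximum likelihood estimation, hierarchical matrices, strong admissibility, fast direct solvers.

\noindent\textbf{AMS subject classifications.} 62F10, 65F05, 65F40, 65F55.

\section{Introduction}

Gaussian process models of physical fields are more faithful when their covariance respects the governing equations. Physics-based covariance models \cite{CA13} achieve this by passing a latent random field through a numerical model. The resulting $n\times n$ matrix $K$ is dense and has no convenient formula for its entries, but it can be applied to a vector by running the model and its adjoint. Parameter estimation then requires solves with $K$, its determinant, and traces involving $K^{-1}$.

Hierarchical matrices make such computations affordable. The HODLR format, in which every off-diagonal block of a recursive bisection has low rank, has an exact $O(n\log^2n)$ factorization \cite{AFGHO} and has been used for likelihood calculations in \cite{GAS}. Chen and Anitescu \cite{CA23} made this approach matrix-free. They build HODLR representations of $K$ and its derivatives from $O(\log n)$ products each, and they evaluate the traces in the score and the Fisher information exactly. However, HODLR matrices compress interactions between regions that share a face. We show in Section~\ref{sec:lower} that this forces rank $\Omega(\sqrt n)$ for a standard planar model, in every ordering of the observations.

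The natural remedy is strong admissibility, which compresses only well-separated interactions \cite{Hack}. Such representations can be built from products \cite{LLY}, and Yesypenko \cite{Yes} recently proved a quasi-optimal recovery guarantee for their nested form. The obstacle is inversion. Many theorems show that a compressed inverse \emph{exists}, for example for finite element and interpolation matrices \cite{BH,FMP,AFM}. The usual algorithms need more than that. Hierarchical elimination and strong skeletonization \cite{Hack,YM} also compress intermediate Schur complements or fill-in. Truncated Newton iterations need a good initial guess \cite{HKT}. The likelihood framework of \cite{MDHY} likewise relies on the compressibility of intermediate matrices. The closest rigorous matrix-free result we know is that of Sch\"afer and Owhadi \cite{SO}. They recover a sparse Cholesky factor, and hence the determinant, of the solution operator of a local self-adjoint elliptic problem from polylogarithmically many products. Their logarithmic factors are smaller than ours, but their theorem is specific to that class and does not treat observation noise, the score or the Fisher information.

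In this work we show that the existence of a compressed inverse is enough. Our contributions are (a) a deterministic quasilinear algorithm that computes $K^{-1}$ whenever $K$ and $K^{-1}$ are both compressible, (b) the resulting extension of the score and Fisher information algorithms of \cite{CA23} to strong admissibility in any fixed dimension, with error bounds, and (c) a quasilinear log-determinant algorithm in the plane under the same hypothesis. We are not aware of earlier versions of (a) or (c).

Section~\ref{sec:model} states the problem and the main theorem. Section~\ref{sec:hier} constructs the covariance approximation and its inverse. Section~\ref{sec:lik} treats the likelihood, score equations and information matrix. Section~\ref{sec:ex} applies the theorem to physical models, and Section~\ref{sec:disc} discusses its limits. Two technical proofs are in the appendices.

\section{Physics-based Covariance Models and Maximum Likelihood Estimation}\label{sec:model}

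\subsection{Likelihood, Score and Information}

Let $y\sim\mathcal N(0,K(\theta))$ with $y\in\R^n$ and $\theta\in\R^p$. Typically $K=LK_zL^T+D$, where $L$ is the linearized model, $K_z$ the latent covariance and $D$ the noise covariance. With $K_j=\partial K/\partial\theta_j$, we want
\begin{align*}
\mathcal L&=-\tfrac n2\log2\pi-\tfrac12\log\det K-\tfrac12y^TK^{-1}y,\\
s_j&=-\tfrac12\tr(K^{-1}K_j)+\tfrac12y^TK^{-1}K_jK^{-1}y,\\
\mathcal I_{ij}&=\tfrac12\tr(K^{-1}K_iK^{-1}K_j).
\end{align*}
As in \cite{CA23}, we access $K$ and $K_j$ only through products with vectors. We count operations in exact real arithmetic and charge dense factorizations, including the SVD, their usual cost. Implied constants depend only on the dimension $d$ unless stated otherwise. The norm $\|\cdot\|$ is Euclidean or spectral.

\subsection{Assumptions and Main Result}

Each index has a site in $[0,1)^d$, and sites may repeat. We identify a region with the indices whose sites it contains. We write $|E|$ for their number, $\R^E$ for the vectors supported on them, and $A(E,E')$ for a submatrix.

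A \emph{cube of level $\ell$} is a half-open dyadic cube of side $2^{-\ell}$. Two cubes of the same level are \emph{adjacent} if their closures meet. Let $Q^+$ be the union of the cubes adjacent to $Q$, including $Q$, and let $\far(Q)$ be its complement. A symmetric matrix $A$ is \emph{$(r,\delta)$-compressible} if
\[
\sigma_{r+1}\bigl(A(\far(Q),Q)\bigr)\le\delta\qquad\text{for every cube }Q.
\]
For cubes with at most $r$ indices this holds automatically.

Fix a depth $\tau\ge1$. A pair of cubes of level at most $\tau$ is \emph{admissible} if they are not adjacent but their parents are. The admissible pairs and the adjacent pairs of level $\tau$ partition the matrix into \emph{blocks}.

\begin{assumption}\label{ass}
We have $\kappa^{-1}I\preceq K\preceq I$, $\|K_j\|\le1$ and $2^\tau\ge n$. For given integers $1\le k\le r$:
\begin{enumerate}
\item[(i)] each cube of level $\tau$ contains at most $k$ indices;
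\item[(ii)] $K$, $K^{-1}$ and $K_1,\dots,K_p$ are $(r,\delta)$-compressible;
\item[(iii)] every admissible block of $K,K_1,\dots,K_p$ has $\sigma_{k+1}\le\delta$.
\end{enumerate}
\end{assumption}

The norm bounds only fix the scaling, and $\tau$ can always be increased. If $k=r$, then (iii) follows from (ii). Sites separated by $n^{-O(1)}$ allow $\tau=O(\log n)$.

\begin{theorem}\label{thm:main}
For each $d$ there is a constant $c$ with the following property. Let $0<\varepsilon<1/2$ and $\Theta=2^\tau np\kappa/\varepsilon$, and let Assumption~\ref{ass} hold with $\delta\le\Theta^{-c}$. A randomized algorithm makes $O(k\tau)$ products with each of $K,K_1,\dots,K_p$. With probability at least $1-\varepsilon$, it computes the following quantities, each with error at most $\varepsilon(1+\|y\|^2)$:
\begin{enumerate}
\item[(a)] all $s_j$ and $\mathcal I_{ij}$, in $O(pnr^2\tau^2+p^2nrk\tau)$ operations;
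\item[(b)] if $d\le2$, the value $\mathcal L$, in $O(nr^2\tau^5)$ operations;
\item[(c)] for any $d$, if $(K+tI)^{-1}$ is also $(r,\delta)$-compressible for all $t\ge0$, the value $\mathcal L$, in $O(nr^2\tau^2\log^2\Theta)$ operations.
\end{enumerate}
If $\delta=0$, the results in (a) and (b) are exact with probability one.
\end{theorem}

For bounded $r$ and $\tau=O(\log n)$, part (a) costs $O(pn\log^2n+p^2n\log n)$. The corresponding HODLR bound in \cite{CA23} is $O(p^2n\log^2n)$.

Assumption~\ref{ass} contains the setting of \cite{CA23}. Suppose $K(\theta)$ is HODLR with rank and leaf size $k_0$, and place the leaves in order at equally spaced points of $[0,1)$. For a tree node $Q$, the matrix $K(Q^c,Q)$ has rank at most $k_0\tau$, and so does $K^{-1}(Q^c,Q)$ (see rule (R2) below). The off-diagonal blocks of $K_j$ have rank at most $2k_0$, being limits of difference quotients. Thus the assumption holds with $\delta=0$, $k=2k_0$ and $r=2k_0\tau$. On this subclass we use the same order of model runs as \cite{CA23}, but more arithmetic by logarithmic factors. The gain is the larger class.

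\section{Hierarchical Approximations for Covariance Matrices and Their Inverses}\label{sec:hier}

\subsection{Strongly Admissible Matrices}

Let $\cH(\rho)$ be the set of matrices whose blocks all have rank at most $\rho$. We store block $b$ as $U_bV_b^T$, where $U_b$ has orthonormal columns. Each index lies in $O(\tau)$ blocks as a row or column. Hence a submatrix $A(E,E')$ can be applied in $O((|E|+|E'|)\rho\tau)$ operations.

The following convention keeps track of errors. A number is \emph{negligible} if it is at most $\Theta^C\delta$, where $C$ depends only on $d$. We write $A\approx B$ if $\|A-B\|$ is negligible. We write $\rk A\lesssim\rho$ if $A\approx B$ for some $B$ of rank $O(\rho)$. Only finitely many constants $C$ occur below, and $c$ is chosen sufficiently large in terms of them. In particular, $A\approx B$ and $\|A^{-1}\|\le\Theta^{O(1)}$ imply $A^{-1}\approx B^{-1}$. We use two rules.
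\begin{enumerate}
\item[(R1)] The relation $\rk A\lesssim\rho$ survives taking submatrices and multiplying by matrices of norm $\Theta^{O(1)}$. Rank bounds add under sums.
\item[(R2)] If $\|B\|,\|B^{-1}\|\le\Theta^{O(1)}$ and $\rk B(E^c,E)\lesssim\rho$, then $\rk B^{-1}(E^c,E)\lesssim\rho$.
\end{enumerate}
For (R2), perturb $B$ negligibly so that the block has exact rank $O(\rho)$. Then $B$ maps the kernel of $B(E^c,E)$ injectively into the kernel of $B^{-1}(E^c,E)$.

\begin{lemma}\label{lem:prod}
Let $A_1,A_2,A_3$ have norm $\Theta^{O(1)}$ and satisfy $\rk A_i(\far(Q),Q)\lesssim r$ for all cubes $Q$. Then $A_3A_2A_1$ has the same property.
\end{lemma}

\begin{proof}
Let $T_i$ be $Q$ enlarged by $i$ layers of cubes two levels finer, so that $T_3\subset Q^+$. Let $\Pi_i$ be the coordinate projector onto $T_i$. Insert $I=\Pi_i+(I-\Pi_i)$ after $A_1$, and then, in the term containing $\Pi_1$, after $A_2$. This writes $(I-\Pi_3)A_3A_2A_1\Pi_0$ as a sum of three products, the $i$th of which has the factor $(I-\Pi_i)A_i\Pi_{i-1}$. The columns of that factor split into at most $8^d$ small cubes, and its rows lie in the far field of each. Apply (R1).
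\end{proof}

\subsection{Randomized Matrix-free Construction}

We use the peeling method of \cite{LLY} with the two-sided sketches of \cite{TYUC}. The error analysis follows the HODLR analysis of \cite{CDHMMP} and is given in Appendix~\ref{app:peel} for completeness.

\begin{lemma}\label{lem:peel}
Let $A$ be symmetric, and let each cube of level $\tau$ contain at most $\rho$ indices. Using $O(\rho\tau)$ products with $A$ and $O(n\rho^2\tau^2)$ operations, one can compute a symmetric $\Peel(A,\rho)\in\cH(6\rho)$ with
\[
\E\|A-\Peel(A,\rho)\|_F^2\le4^\tau\min_{B\in\cH(\rho)}\|A-B\|_F^2 .
\]
The same holds for the HODLR partition of a binary tree of depth at most $\tau$ with leaves of size at most $\rho$.
\end{lemma}

If every block of $A$ has negligible $\sigma_{\rho+1}$, the minimum above is negligible. Markov's inequality then gives $\Peel(A,\rho)\approx A$ except with probability $\Theta^{-C'}$, for any fixed $C'$. We make only $\Theta^{O(1)}$ calls, so with probability at least $1-\varepsilon$ they all succeed. We condition on this event. When $\delta=0$, every call is exact almost surely.

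The only products with the model are those in
\[
H=\Peel(K,k)\approx K,\qquad H_j=\Peel(K_j,k)\approx K_j .
\]
Thus $(2\kappa)^{-1}I\preceq H\preceq2I$, and both $H$ and $H^{-1}$ are compressible with rank $r$ and negligible tolerance.

\subsection{Inverting the Hierarchical Approximation}

Suppose $A^{-1}$ is compressible. Then for all right-hand sides in $\R^Q$ subject to $r$ linear conditions, the solution is essentially supported in $Q^+$. We find such right-hand sides, and their solutions, from the finest level upward. The key point is that by symmetry the solutions already found reveal the fine-scale components of every other solution. Only $O(r)$ unknowns then remain in each neighborhood.

The multilevel orthogonal splitting comes from wavelet compression \cite{BCR}. The recovery algorithm of \cite{Yes} uses a similar splitting and a similar transposition for a matrix that can be applied to vectors. Local residual minimization is familiar from sparse approximate inverses \cite{GH}. Here the matrix to be recovered cannot be applied, and errors must be prevented from growing by a factor $\kappa$ at each level.

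For each nonempty cube $Q$ we construct matrices $S_Q,W_Q$ with orthonormal columns in $\R^Q$, and a matrix $X_Q$ with columns in $\R^{Q^+}$. At level $\tau$, let $Z_Q$ be the coordinate basis of $\R^Q$. At coarser levels, let $Z_Q$ be the concatenation of the matrices $S_{Q'}$ of the children of $Q$.

\medskip
\noindent\textbf{Algorithm 1.} For $\ell=\tau,\dots,0$ and each nonempty cube $Q$ of level $\ell$, put $N=Q^+$. Let $N^+$ be $N$ enlarged by one more layer of level-$\ell$ cubes.

\textit{Step 1.} Let $W$ and $X$ concatenate $W_{Q'}$ and $X_{Q'}$ over the cubes $Q'\subset N$ of level greater than $\ell$. Let $Z$ concatenate $Z_{Q'}$ over the level-$\ell$ cubes $Q'\subset N$. Define, as operators,
\[
C=Z(Z^TAZ)^{-1}Z^T,\quad R_1=C+(I-CA)WX^T,\quad R_2=R_1+(I-R_1A)R_1 .
\]

\textit{Step 2.} Compute $\tilde X=R_2Z_Q$. If $\ell=0$, set $W_Q=Z_Q$ and $X_Q=\tilde X$, and go to the output.

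\textit{Step 3.} Let $D_0$ consist of the rows of $A\tilde X-Z_Q$ in $N^+$. For each level-$\ell$ cube $Q'\subset N$, let $D_{Q'}=A(\far(Q'),Q')\,\tilde X(Q',:)$.

\textit{Step 4.} Take the $r$ leading right singular vectors of $D_0$ and of each $D_{Q'}$ (all of them if there are fewer). Let $G_1$ and $G_2$ be orthonormal bases of their span and of its orthogonal complement. Set $S_Q=Z_QG_1$, $W_Q=Z_QG_2$ and $X_Q=\tilde XG_2$.

\textbf{Output:} $R=\sum_QX_QW_Q^T$.

\begin{theorem}\label{thm:inv}
Let $A\in\cH(6r)$ be symmetric with $\kappa^{-1}I\preceq A\preceq I$, and let each cube of level $\tau$ contain at most $r$ indices. Suppose $A$ and $A^{-1}$ are $(r,\delta)$-compressible, with $\delta\le(52\cdot3^dn\kappa^7)^{-1}$. Then Algorithm 1 takes $O(nr^2\tau^2)$ operations, and
\[
\|R-A^{-1}\|_F\le26\cdot3^d\sqrt n\,\kappa^3\delta .
\]
The matrices $R$ and $R^T$ can be applied in $O(nr\tau)$ operations.
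\end{theorem}

\begin{proof}
Put $P=A^{-1}$, $\eta=26\cdot3^d\kappa^3\delta$ and $\mu=\kappa\sqrt n\,\eta$. The bound on $\delta$ gives $\kappa^4n\eta\le1/2$, and so $\mu\le1$. We prove by induction from the finest level that
\begin{equation}\label{eq:inv}
\|X_Q-PW_Q\|\le\eta .
\end{equation}
By construction, $[W\ Z]$ is an orthonormal basis of $\R^N$, and the ranges of $R_1$ and $R_2$ lie in $\R^N$.

\textit{A local left inverse.} Let $F=X-PW$. It has at most $n$ columns, so the induction hypothesis gives $\|F\|\le\sqrt n\,\eta$. At level $\tau$ these matrices are empty. Since $X^TA=W^T+F^TA$, for $u\in\R^N$ we have
\[
(I-WX^TA)u=ZZ^Tu-WF^TAu .
\]
The matrix $I-CA$ is an $A$-orthogonal projector that annihilates the range of $Z$, and its norm is at most $\sqrt\kappa\le\kappa$. Moreover,
\[
I-R_1A=(I-CA)(I-WX^TA),\qquad I-R_2A=(I-R_1A)^2 .
\]
Hence $I-R_1A$ maps $\R^N$ to itself with norm at most $\mu$, and
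\begin{equation}\label{eq:left}
\|(I-R_2A)u\|\le\mu^2\|u\|\qquad(u\in\R^N).
\end{equation}
From $\|C\|\le\kappa$ and $\|X\|\le2\kappa$ we get $\|R_1\|\le3\kappa^2$ and $\|R_2\|\le6\kappa^2$.

\textit{Most right-hand sides are solved.} Let $a$ be a unit vector. Write $PZ_Qa=u+b$, with $u\in\R^N$ and $b$ supported outside $N$. Then $\tilde Xa=R_2A(u+b)$ and $\|u\|\le\kappa$, so \eqref{eq:left} gives
\begin{equation}\label{eq:err}
\|\tilde Xa-PZ_Qa\|\le\kappa\mu^2+7\kappa^2\|b\| .
\end{equation}
At the root $b=0$, and \eqref{eq:inv} follows from $\kappa\mu^2=\kappa^3n\eta^2\le\eta$. At other cubes, compressibility of $P$ gives $\|b\|\le\delta$ for all unit $a$ in a subspace of codimension at most $r$. Multiplying the vector in \eqref{eq:err} by $A$, we find
\[
\sigma_{r+1}(D_0)\le\kappa\mu^2+7\kappa^2\delta .
\]
Compressibility of $A$ gives $\sigma_{r+1}(D_{Q'})\le\delta\|\tilde X\|\le6\kappa^2\delta$.

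\textit{The algorithm selects solved right-hand sides.} An index outside $N^+$ lies in $\far(Q')$ for every level-$\ell$ cube $Q'\subset N$, and $Z_Q$ vanishes there. Therefore, for a unit vector $a$ in the range of $G_2$,
\[
\|(A\tilde X-Z_Q)a\|\le\|D_0a\|+\sum_{Q'}\|D_{Q'}a\|\le\kappa\mu^2+13\cdot3^d\kappa^2\delta .
\]
Multiplying by $P$ gives $\|X_Q-PW_Q\|\le\kappa^4n\eta^2+\eta/2\le\eta$. This completes the induction. The columns of all the $W_Q$ form an orthonormal basis of $\R^n$, so $\|R-P\|_F\le\sqrt n\,\eta$.

\textit{Cost.} Each $S_Q$ has at most $(3^d+1)r$ columns, regardless of its children. Thus $Z_Q$, $W_Q$, $X_Q$ and $Z$ have $O(r)$ columns. The columns of $X$ are supported in $N^+$. Applying $R_2$ therefore needs only $A(N^+,N)$, $W$, $X$, $Z$ and a factorization of $Z^TAZ$. The factorization costs $O(|N|r^2\tau)$, and each application of $R_2$ costs $O(|N^+|r\tau)$.

The tall matrix $D_{Q'}$ is never formed. The set $\far(Q')$ is the disjoint union of the row cubes of the $O(\tau)$ admissible blocks whose column cube contains $Q'$. Each $U_b$ has orthonormal columns. So $D_{Q'}$ has the same Gram matrix as the stack of the matrices $V_b(Q',:)^T\tilde X(Q',:)$. This stack has $O(r\tau)$ rows and at most $\min\{|Q|,O(r)\}$ columns.

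One cube thus costs $O(|N^+|r^2\tau)$. On each level the sizes $|N^+|$ sum to at most $5^dn$, which gives the total. The cost of applying $R$ or $R^T$ follows from the supports in the same way.
\end{proof}

The correction $R_2$ is what makes the estimate independent of the depth. It squares the inherited error, so that one tolerance $\eta$ serves at all levels.

\section{Hierarchical Approximations of the Likelihood, Score Equations and Information Matrix}\label{sec:lik}

We now prove Theorem~\ref{thm:main}. Apply Theorem~\ref{thm:inv} to $H/2$, rescale and symmetrize. This gives $R\approx K^{-1}$, and hence the quadratic forms $y^TRy$ and $y^TRH_jRy$ with negligible error relative to $\|y\|^2$. It remains to compute the determinant and the traces. We may replace $\log\det K$ by $\log\det H$, since their difference is negligible.

\subsection{Gaussian Likelihood in the Plane}

Let $d=2$. The case $d=1$ follows by placing the sites on a line. Put $P=H^{-1}$. A \emph{rectangle} has sides parallel to the axes. A \emph{slanted region} is a half-plane or square whose sides have slope $\pm1$. A region \emph{separates} two index sets if it contains one and is disjoint from the other.

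The first lemma is the observation behind \cite{KGA} that regions meeting only at corners interact with logarithmic rank.

\begin{lemma}\label{lem:corner}
If $E$ and $E'$ are separated both by a rectangle and by a slanted region, then $\rk H(E,E')\lesssim r\tau$ and $\rk P(E,E')\lesssim r\tau$.
\end{lemma}

\begin{proof}
A block of level $\ell$ meeting $E\times E'$ contains a pair of sites at distance $O(2^{-\ell})$, and the segment between them meets both boundaries. Its two cubes are therefore within $O(2^{-\ell})$ of a line parallel to an axis and of a line of slope $\pm1$, each taken from a fixed set of at most four lines. They are thus within $O(2^{-\ell})$ of one of at most sixteen intersection points. So there are $O(1)$ such blocks per level, and each satisfies $\rk\lesssim r$.
\end{proof}

The next lemma shows that restricting the observations to a rectangle preserves compressibility of the inverse.

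\begin{lemma}\label{lem:restrict}
Let $Y$ and $T$ be rectangles, let $U\supset T$ be a slanted region, and put $P_Y=H(Y,Y)^{-1}$. Then $\rk P_Y(Y\setminus U,Y\cap T)\lesssim r\tau$. In particular, $P_Y$ is compressible with rank $O(r\tau)$ and negligible tolerance.
\end{lemma}

\begin{proof}
Since $PH=I$,
\[
B:=P(Y,Y)H(Y,Y)=I-P(Y,Y^c)H(Y^c,Y).
\]
Both $B$ and $B^{-1}$ have norm $O(\kappa)$. Let $Y'=Y\cap U$, $Y''=Y\setminus U$, $O'=U\setminus Y$ and $O''=(Y\cup U)^c$. Then
\[
B(Y'',Y')=-P(Y'',O')H(O',Y')-P(Y'',O'')H(O'',Y').
\]
Lemma~\ref{lem:corner} applies to $P(Y'',O')$ and to $H(O'',Y')$. By (R1) and (R2), $\rk B^{-1}(Y'',Y')\lesssim r\tau$. Now $P_Y=B^{-1}P(Y,Y)$, so
\[
P_Y(Y'',Y\cap T)=B^{-1}(Y'',Y')P(Y',Y\cap T)+B^{-1}(Y'',Y'')P(Y'',Y\cap T).
\]
The first term has just been bounded. In the second, $Y''$ and $Y\cap T$ are separated by $T$ and by $U$, so Lemma~\ref{lem:corner} applies again.

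For the last assertion take $T=Q$. Let $U$ be the concentric $\ell^1$ ball whose radius is $5/4$ times the side of $Q$. Then $Q\subset U\subset Q^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Bisect the unit square alternately in the two coordinates, for $2\tau$ generations. The final rectangles contain at most $k$ indices, and we compute their determinants directly.

Let a rectangle $Y$ be split into $Y_1=Y\cap\{x_1<a\}$ and $Y_2=Y\cap\{x_1\ge a\}$. The other direction is symmetric. Define
\[
M=P_Y(Y_1,Y_1)H(Y_1,Y_1)=I-P_Y(Y_1,Y_2)H(Y_2,Y_1).
\]
Jacobi's identity $\det P_Y(Y_1,Y_1)=\det H(Y_2,Y_2)/\det H(Y,Y)$ gives
\begin{equation}\label{eq:det}
\log\det H(Y,Y)=\sum_{i=1}^2\log\det H(Y_i,Y_i)-\tfrac12\log\det(M^TM).
\end{equation}

We claim that $M^TM$ is nearly HODLR when $Y_1$ is sorted by $x_2$. Cut the sorted list anywhere into a lower part $Y_1^-$ and an upper part $Y_1^+$. Choose $b$ with $x_2\le b$ on $Y_1^-$ and $x_2\ge b$ on $Y_1^+$. Put $Y_2^-=Y_2\cap\{x_2<b\}$ and $Y_2^+=Y_2\setminus Y_2^-$. Then
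\[
M(Y_1^+,Y_1^-)=-P_Y(Y_1^+,Y_2^-)H(Y_2^-,Y_1^-)-P_Y(Y_1^+,Y_2^+)H(Y_2^+,Y_1^-).
\]
The half-plane $x_1-a\ge x_2-b$ contains the rectangle $Y_2^-$ and misses $Y_1^+$. The half-plane $x_1-a\ge b-x_2$ contains the rectangle $Y_2^+$ and misses $Y_1^-$. Lemmas~\ref{lem:restrict} and~\ref{lem:corner} therefore bound $P_Y(Y_1^+,Y_2^-)$ and $H(Y_2^+,Y_1^-)$, respectively. Hence $\rk M(Y_1^+,Y_1^-)\lesssim r\tau$. Exchanging the signs gives the same bound for $M(Y_1^-,Y_1^+)$.

Each of the two terms in the block expansion of $(M^TM)(Y_1^+,Y_1^-)$ contains one of these two blocks or its transpose. So this matrix also satisfies $\rk\lesssim r\tau$. Every off-diagonal block of a balanced HODLR partition is a submatrix of such a cut or of its transpose, which proves the claim.

By Lemma~\ref{lem:restrict}, Theorem~\ref{thm:inv} applies to $H(Y,Y)/2$ with rank $O(r\tau)$. It gives $P_Y$ up to negligible error in $O(|Y|r^2\tau^4)$ operations. We can then apply the resulting approximation of $M^TM$ in $O(|Y|r\tau^2)$ operations. The HODLR version of Lemma~\ref{lem:peel} compresses it with rank $O(r\tau)$ in $O(|Y|r^2\tau^4)$ operations.

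Since $\|M^{-1}\|=O(\kappa)$, the compressed matrix is positive definite, and its log-determinant differs negligibly from that of $M^TM$. The determinant of an $m\times m$ positive definite HODLR matrix of rank and leaf size $O(\rho)$ can be computed exactly in $O(m\rho^2\log^2m)$ operations \cite{AFGHO}. Here that is again $O(|Y|r^2\tau^4)$.

Finally, sum \eqref{eq:det} over the $O(n\tau)$ nonempty rectangles. Each is treated directly from $H$, so the errors only add. The rectangles of one generation are disjoint, so the total cost is $O(nr^2\tau^5)$.
\end{proof}

\begin{remark}
Dropping the hypothesis on $K^{-1}$ from (b) would give a nearly quadratic algorithm for counting triangles. The following is a planar variant of a reduction in \cite{MNSUW}. Let $A$ be the adjacency matrix of a graph on $w$ vertices, and put $t=w^{-5}$. On a $w\times w$ grid, put a hub at each $(i,i)$, and a row node and a column node at every other point. Join hub $i$ to the row nodes of row $i$ by unit-weight paths directed away from the hub. Join the column nodes of column $j$ by unit-weight paths directed into hub $j$. Add an arc of weight $tA_{ij}$ from the row node to the column node at $(i,j)$, and let $J$ be the weighted adjacency matrix. Eliminating the acyclic non-hub part gives $\det(I-J)=\det(I-tA)$. The matrix $K=(I-J)^T(I-J)$ has order $O(w^2)$, is $(O(1),0)$-compressible, and has condition number $w^{O(1)}$. Its log-determinant is $-t^2\tr A^2-\frac23t^3\tr A^3+O(t^3/w)$, which reveals the number of triangles.
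\end{remark}

\subsection{Gaussian Likelihood in Higher Dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $t_*$ be the first number of the form $2^i/\kappa$ that exceeds $4n/\varepsilon$. Then
\[
\log\det K=\log\det(K+t_*I)-\int_0^{t_*}\tr(K+tI)^{-1}\,dt ,
\]
and the first term is within $\varepsilon/4$ of $n\log t_*$. Split the integral at $1/\kappa,2/\kappa,4/\kappa,\dots$ into $O(\log\Theta)$ pieces. For each eigenvalue $\lambda$ of $K$, the pole of $1/(\lambda+t)$ is at least three half-lengths from the midpoint of each piece. Taylor expansion shows that Gauss quadrature with $m$ nodes has error $O(9^{-m})$ per piece and eigenvalue. Take $m=O(\log\Theta)$. At each node, apply Theorem~\ref{thm:inv} to $(H+tI)/(2+t)$. The trace of its output is $\sum_Q\tr(W_Q^TX_Q)$.
\end{proof}

\subsection{Score Equations and Fisher Information Matrix}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
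Let $A\in\cH(\rho)$ and $A'\in\cH(\rho')$ be symmetric, with blocks $U_bV_b^T$ and $U_b'V_b'^T$. Then
\begin{equation}\label{eq:trace}
\tr(AA')=\sum_b\tr\bigl((U_b^TU_b')(V_b'^TV_b)\bigr),
\end{equation}
which costs $O(n\rho\rho'\tau)$ operations.

We have $RH_iR\approx K^{-1}K_iK^{-1}$. By Lemma~\ref{lem:prod}, this matrix is compressible with some rank $r'=O(r)$ and negligible tolerance. Compute
\[
\hat R=\Peel(R,r)\approx K^{-1},\qquad \hat R_i=\Peel(RH_iR,r')\approx K^{-1}K_iK^{-1}.
\]
Each call makes $O(r\tau)$ products costing $O(nr\tau)$, so all of them together cost $O(pnr^2\tau^2)$. Return
\[
\tilde s_j=-\tfrac12\tr(\hat RH_j)+\tfrac12y^TRH_jRy,\qquad \tilde{\mathcal I}_{ij}=\tfrac12\tr(\hat R_iH_j).
\]
By \eqref{eq:trace} the traces cost $O(p^2nrk\tau)$. All errors are negligible relative to $1+\|y\|^2$, and hence below $\varepsilon(1+\|y\|^2)$ when $c$ is large. Negligible quantities vanish when $\delta=0$, which gives the exactness assertion for (a) and (b).
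\end{proof}

\section{Applications to Physical Models}\label{sec:ex}

Assumption~\ref{ass} is well suited to physics-based constructions. If $L$ is invertible and $L^{\pm1}$, their transposes and $K_z^{\pm1}$ are compressible and polynomially bounded, then Lemma~\ref{lem:prod} covers both $LK_zL^T$ and its inverse. We now give a family that also allows noise and arbitrary missing data.

\subsection{Stationary Advection-diffusion-reaction and Related Equations}

Let $h$ be a small negative power of two. Consider a finite part of $h\mathbb Z^d$ containing all nodes of $[-2,3)^d$. Let $B=B(\theta)$ be an invertible difference operator on it, and let $Bu$ be discrete white noise. We observe $u$ at any $n$ distinct nodes of $[0,1)^d$, with independent errors. If $\Phi$ selects those nodes, then
\begin{equation}\label{eq:model}
K=D+h^{-d}\,\Phi(B^TB)^{-1}\Phi^T,\qquad D\text{ diagonal},\quad0\preceq D\preceq h^{-O(1)}I .
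\end{equation}
Let $\partial^\alpha$ denote forward difference quotients, and set $\|u\|_m^2=\sum_{|\alpha|\le m}\sum_{x\in[-1,2)^d}|\partial^\alpha u(x)|^2$. We assume that $B$ is a stable elliptic scheme of order $m$, in the sense that for constants $\Gamma$ and $w$:
\begin{enumerate}
\item[(E1)] $\|u\|+\|u\|_m\le\Gamma\|Bu\|$ for all $u$;
\item[(E2)] $\|Bu\|\le\Gamma\|u\|_m$ for $u$ supported in $[-\frac12,\frac32)^d$;
\item[(E3)] $B^TB$ couples nodes of $[-1,2)^d$ only to nodes within distance $wh$.
\end{enumerate}

For example, on the periodic grid of $[-2,3)^d$ take
\[
B=(l^{-2}-\Delta_h)\bigl(-a\Delta_h+\tfrac12(v\cdot\nabla_h+\nabla_h\cdot v)+g\bigr).
\]
Here $l,a>0$ are constants, $v$ and $g>0$ are smooth and periodic, and $\nabla_h$ is centered. For $d=2$ this is advection, diffusion and reaction driven by a Mat\'ern source, a periodic finite difference analogue of the second example in \cite{CA23}. Both factors have uniformly positive symmetric part, so $\|u\|=O(\|Bu\|)$. Also $B=a\Delta_h^2$ plus terms of order at most three with bounded coefficients. Fourier series show that $\|\Delta_h^2u\|+\|u\|$ controls all periodic differences of order four, and that the lower-order terms can be absorbed. So (E1)--(E3) hold with $m=4$.

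\begin{proposition}\label{prop:pde}
Let $p$ be fixed. Suppose that \eqref{eq:model} and (E1)--(E3) hold on a ball of radius $h^{O(1)}$ about $\theta$, on which the first two derivatives of $K$ have norm $h^{-O(1)}$. Put $\Lambda=\log(1/(h\varepsilon))$. After rescaling, the hypotheses of Theorem~\ref{thm:main}, including that of part (c), hold with $\tau=O(\Lambda)$ and $k=r=O(\Lambda^{d+1})$. The constants depend on the model but not on the observed nodes.
\end{proposition}

The proof is in Appendix~\ref{app:pde}. Consequently $O(\Lambda^{d+2})$ model runs suffice. The score and Fisher information cost $O(n\Lambda^{2d+4})$ operations, and the log-likelihood costs $O(n\Lambda^{2d+6})$. The algorithm never sees $B$ or $D$.

\subsection{Comparison with HODLR Approximations}\label{sec:lower}

\begin{proposition}
Let $d\ge2$. In \eqref{eq:model} take $B=l^{-2}-\Delta_h$ on the periodic grid and $D=0$, and observe all $n=h^{-d}$ nodes of $[0,1)^d$. Let $\tilde K$ be positive definite, and suppose that $\tilde K(E,E^c)$ has rank $k$ for some $E$ with $n/3\le|E|\le2n/3$. For small $h$, the log-likelihood $\tilde{\mathcal L}$ of $\tilde K$ satisfies
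\[
\operatorname{Var}_{y\sim\mathcal N(0,K)}(\tilde{\mathcal L}-\mathcal L)\ge c_1\bigl(c_2n^{1-1/d}-k\bigr),
\]
where $c_1,c_2>0$ depend only on $d$.
\end{proposition}

\begin{proof}
Put $A=h^dB^2$. The matrix $K^{-1}$ is the Schur complement of $A$ onto the observed nodes. It therefore agrees with $A$ in the rows of the inner subgrid, formed by the nodes farther than $2h$ from all unobserved nodes. For small $h$, entries of $A$ between nearest neighbors have magnitude $\Omega(\|A\|)$.

Both $E$ and $E^c$ contain at least a quarter of the inner subgrid. By the edge-isoperimetric inequality for grids \cite{BL}, $\Omega(n^{1-1/d})$ of its edges join $E$ to $E^c$. Greedily choose $\nu\ge c_2n^{1-1/d}$ of them at mutual distance greater than $2h$. Their endpoints select a $\nu\times\nu$ diagonal submatrix of $K^{-1}(E,E^c)$ with diagonal entries of magnitude $\Omega(\|A\|)$.

The block $\tilde K^{-1}(E,E^c)$ has rank $k$, as in (R2). For $k<\nu$, the difference $F=\tilde K^{-1}-K^{-1}$ thus has $\|F\|_F^2=\Omega((\nu-k)\|A\|^2)$. The variance equals $\frac12\|K^{1/2}FK^{1/2}\|_F^2$, and $K\succeq\|A\|^{-1}I$.
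\end{proof}

For $d=2$ this is the lattice Mat\'ern field of smoothness one. A HODLR approximation with bounded likelihood error needs rank $\Omega(\sqrt n)$, whatever the ordering. At that rank the method of \cite{CA23} uses $\Omega(\sqrt n)$ model runs and $\Omega(n^{3/2})$ storage. The model satisfies (E1)--(E3) with $m=2$, so Theorem~\ref{thm:main} uses polylogarithmically many runs and quasilinear time.

\section{Discussion}\label{sec:disc}

Matrix-free likelihood inference does not depend on the exact factorization available for HODLR matrices. For the score and Fisher information it is enough that the covariance, its derivatives and its inverse have compressed representations. In the plane this is also enough for the determinant. Theorem~\ref{thm:inv} may be useful beyond statistics, since it converts a statement that a hierarchical inverse exists into an algorithm with an error bound.

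Several limitations remain. For $d\ge3$ we have not shown that the determinant can be computed from Assumption~\ref{ass} alone. In \eqref{eq:det} the matrix $M$ would then live on a surface and need not be HODLR. The required tolerance $\delta$ is polynomially small with a large exponent, which is harmless asymptotically only when ranks grow polylogarithmically in $1/\delta$. The analysis is in exact arithmetic, and we report no numerical experiments. Adaptive rank selection and a floating-point study of Algorithm 1 are natural next steps.

\appendix

\section{Error Analysis of the Matrix-free Construction}\label{app:peel}

We prove Lemma~\ref{lem:peel} using two facts about a standard Gaussian $a\times b$ matrix $G$ \cite[Section 10]{HMT}. For fixed $S$ and $T$, $\E\|SGT\|_F^2=\|S\|_F^2\|T\|_F^2$. If $b\ge a+2$, then $\E\|G^\dagger\|_F^2=a/(b-a-1)$.

Process the levels from coarse to fine, treating the adjacent pairs together with the admissible pairs of level $\tau$. Color the cubes of a level by their integer coordinates modulo $6$. The cubes whose parents are adjacent to the parent of a given cube have distinct colors. For each color, draw independent Gaussian matrices with $2\rho+1$ and $4\rho+3$ columns, supported on the cubes of that color. Multiply $A$ by them and subtract the contribution of the blocks already recovered.

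For a block $M=A(Q,Q')$ of the current level, this yields
\[
Y=M\Omega+F\tilde\Omega,\qquad Y'=\Psi^TM+\tilde\Psi^TF' ,
\]
where $\Omega,\tilde\Omega,\Psi,\tilde\Psi$ are independent Gaussian matrices. Here $F$ is the error of the earlier levels in the rows $Q$ and the columns of the other cubes with the color of $Q'$. The matrix $F'$ is defined symmetrically. Let $U$ be an orthonormal basis of the range of $Y$, and set $\hat M=U(\Psi^TU)^\dagger Y'$.

Condition on the earlier levels. Write $M=M_\rho+M_\perp$, where $M_\rho$ is a best approximation of rank at most $\rho$, with right singular vectors $V$. Then
\[
M-Y(V^T\Omega)^\dagger V^T=M_\perp-(M_\perp\Omega+F\tilde\Omega)(V^T\Omega)^\dagger V^T .
\]
The two terms on the right are orthogonal, and $V^T\Omega$ is independent of $M_\perp\Omega$ and $\tilde\Omega$. So $M'=(I-UU^T)M$ satisfies $\E\|M'\|_F^2\le2\|M_\perp\|_F^2+\|F\|_F^2$. Next,
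\[
\hat M-M=-M'+U(\Psi^TU)^\dagger(\Psi^TM'+\tilde\Psi^TF').
\]
The terms are again orthogonal. Given $U$, the matrix $\Psi^TU$ is independent of $\Psi^TM'$ and $\tilde\Psi$. Hence
\[
\E\|\hat M-M\|_F^2\le2\,\E\|M'\|_F^2+\|F'\|_F^2\le4\|M_\perp\|_F^2+2\|F\|_F^2+\|F'\|_F^2 .
\]
Different blocks have disjoint submatrices $F$, and likewise disjoint $F'$. Let $e_\ell$ be the expected squared error on the levels up to $\ell$, and let $o_\ell$ be the optimal squared error on level $\ell$. Then $e_\ell\le4e_{\ell-1}+4o_\ell$ and $e_0=0$, so $e_\tau\le4^\tau\sum_\ell o_\ell$. Symmetrizing does not increase the error and leaves ranks at most $4\rho+2\le6\rho$.

There are $O(\rho\tau)$ test vectors, and each subtraction costs $O(n\rho\tau)$. A block costs $O((|Q|+|Q'|)\rho^2)$ further operations. For the HODLR partition, call two tree nodes adjacent only if they coincide, and use two colors.

\section{Compressibility of the Elliptic Models}\label{app:pde}

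We prove Proposition~\ref{prop:pde}. The argument is a discrete form of the nested-box iteration of \cite{BH,FMP}, arranged to be uniform in a diagonal term.

Let $A=B^TB+V$, where $V\succeq0$ is any diagonal matrix, and write $\|u\|_A^2=u^TAu$. We claim that there is a constant $\gamma\ge1$ such that, for every cube $Q\subset[0,1)^d$ of level at least two and every integer $q\ge1$,
\begin{equation}\label{eq:decay}
\sigma_{O(q^{d+1})}\bigl(A^{-1}(\far(Q),Q)\bigr)\le\Gamma^2e^{-q/(2\gamma^2)} .
\end{equation}
Cubes of levels zero and one have no observed nodes in their far field.

Use dyadic cells of side $\rho$, with between $2q$ and $4q$ cells along a side of $Q$. If $\rho<\max\{m,w\}h$, then $Q$ has $O(q^d)$ nodes and \eqref{eq:decay} is trivial. Otherwise let $T_j$ be $Q$ enlarged by $j$ layers of cells, so that $T_{2q}\subset Q^+$. For $j\le2q-2$, choose a smooth $0\le\chi_j\le1$ that equals one on $T_{j+1}$, vanishes outside $T_{j+2}$, and has derivatives of order $i$ bounded by $O(\rho^{-i})$.

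Suppose that $\partial^\beta v$ has mean zero on each cell of $T_{j+3}$ for all $|\beta|<m$. These are $O(q^d)$ linear conditions. By repeated use of the discrete Poincar\'e inequality, the norm of $\partial^\beta v$ on a cell is at most $O(\rho^{m-|\beta|})$ times that of the differences of order $m$. The discrete Leibniz rule then gives $\|\chi_jv\|_m=O(\|v\|_m)$. By (E2) and (E1), $\|B\chi_jv\|=O(\Gamma^2\|Bv\|)$. Since also $\chi_jV\chi_j\preceq V$, we obtain, with $\gamma$ independent of $V$,
\begin{equation}\label{eq:cut}
\|\chi_jv\|_A\le\gamma\|v\|_A .
\end{equation}

Let $f\in\R^Q$ and $u=A^{-1}f$. Let $u_j$ be the $A$-orthogonal projection of $u$ onto $\R^{T_j}$, and put $e_j=u-u_j$. Impose the mean-zero conditions on $e_j$ for $j=0,2,\dots,2q-2$. These are $O(q^{d+1})$ linear conditions on $f$. By (E3), $Ae_j=f-Au_j$ is supported in $T_{j+1}$. Also $\chi_je_j\in\R^{T_{j+2}}$ is $A$-orthogonal to $e_{j+2}$. Using \eqref{eq:cut},
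\[
\|e_j\|_A^2=(\chi_je_j)^TAe_j=(\chi_je_j)^TA(u_{j+2}-u_j)\le\gamma\|e_j\|_A\|u_{j+2}-u_j\|_A .
\]
Therefore
\[
\|e_{j+2}\|_A^2=\|e_j\|_A^2-\|u_{j+2}-u_j\|_A^2\le(1-\gamma^{-2})\|e_j\|_A^2 .
\]
Outside $Q^+$ we have $u=e_{2q}$, and $\|A^{-1}\|\le\Gamma^2$ by (E1). This proves \eqref{eq:decay}.

Taking $V=0$ shows that $K$ is $(O(q^{d+1}),h^{-O(1)}e^{-q/(2\gamma^2)})$-compressible. We have $\|K\|\le h^{-O(1)}$. By (E2) and $\Phi(B^TB)^{-1}\Phi^T\succeq(\Phi B^TB\Phi^T)^{-1}$, we also have $\|K^{-1}\|\le h^{-O(1)}$. Thus $\log\Theta=O(\Lambda)$.

For $t\ge0$ and $\mu>0$, put $D'=D+(t+\mu)I$. The Woodbury identity gives
\[
(K+(t+\mu)I)^{-1}=D'^{-1}-D'^{-1}\Phi\bigl(h^dB^TB+\Phi^TD'^{-1}\Phi\bigr)^{-1}\Phi^TD'^{-1}.
\]
The matrix $\Phi^TD'^{-1}\Phi$ is diagonal, so \eqref{eq:decay} applies. The left side is within $\mu\|K^{-1}\|^2$ of $(K+tI)^{-1}$. Given $\delta'\in(0,1)$, take $\mu=\delta'h^{C}$ and $q=C'\log(1/(h\delta'))$ with $C$ and then $C'$ large. Then $K$ and all $(K+tI)^{-1}$ are $(O(q^{d+1}),\delta')$-compressible.

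Finally, $K_j$ is within $\xi h^{-O(1)}$ of its difference quotient with step $\xi$. That quotient is $(O(q^{d+1}),2\delta'/\xi)$-compressible. Choose $\xi=\delta h^{C''}$ and $\delta'=\xi^2$, where $\delta=\Theta^{-c}$ and $C''$ is large enough to absorb the rescaling. Then $q=O(\Lambda)$, and all required matrices are $(O(\Lambda^{d+1}),\delta)$-compressible. Cubes of side $h$ contain one node each, so $\tau=O(\Lambda)$ is allowed. This completes the proof.

\end{document}
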